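# Strategy-Proof Admission Control without Money: The Optimal Ratio for Every Bound on Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point with limited capacity wants to admit as many users as possible. Each user has a private minimum service rate, and payments are not allowed. Users overstate their requirements because they value surplus rate. We ask how the number that can be admitted truthfully depends on how much they value it. For expected-utility maximizers whose utility has elasticity at most $\alpha$ above the requirement, we determine the optimal asymptotic ratio $\rho(\alpha)$ for every $\alpha\in(0,\infty]$. It tends to $1$ as $\alpha\to0$, equals $3/4$ at $\alpha=1$, and falls to the known barrier $1-1/e$ only at $\alpha=\infty$. Given $\alpha$, our randomized mechanism always respects the capacity and always admits more than $\rho(\alpha)m-3$ users, where $m$ is the omniscient optimum. If $\alpha$ is unknown but users report their right-continuous utility functions, one truthful mechanism attains $\rho(\alpha)$ for all $\alpha$ above any fixed $\alpha_0>0$, with an additive loss that depends only on $\alpha_0$.

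## I. Introduction

A public access point (AP) must share its capacity among users whose service requirements it cannot observe, and it cannot charge them. Kang, Jaramillo and Ying [1] model this as an auction in which users bid their minimum rates. A user gets nothing from a rate below his requirement, and his utility may grow arbitrarily above it.

If utility did not grow at all, the AP could truthfully admit the lowest bidders at their bids. The whole difficulty therefore comes from the users' appetite for surplus. This appetite is often limited. For example, doubling the rate of a file transfer may at most double its value. We measure the appetite by the *elasticity* of utility with respect to rate, and ask what fraction of the optimum can be admitted at each level of elasticity.

The truthful mechanism of [1] admits about half of the optimum with high probability when the bids have a bounded density. It can admit nobody in the worst case. The authors mention more specific utility functions as a possible direction.

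Better guarantees come from budget-feasible procurement, introduced by Singer [2], once requirements are read as costs, rates as payments and capacity as the budget. For quasi-linear sellers with additive values, Anari, Goel and Nikzad [3] proved that the optimal ratio in large markets is $1-1/e$. Gravin et al. [4] obtained the optimal randomized ratio $1/2$ without the large-market assumption. Rubinstein and Zhao [5] improved on [3] instance by instance, while the worst-case ratio remains $1-1/e$. Quasi-linear utility has unbounded elasticity, so these barriers do not apply to our question.

The closest work in spirit is by Zivan et al. [6]. They also maximize the number of users whose private minimal demands are met, and give a constant-factor truthful mechanism without payments for utilities with diminishing returns. Feige and Tennenholtz [7] use lotteries to divide a homogeneous good truthfully, with fair shares as the benchmark. We know of no earlier determination of the optimal ratio for any finite positive elasticity.

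We make three contributions.

i. We give an explicit function $\rho(\alpha)$ and show that no truthful mechanism guarantees an asymptotically larger fraction of the optimum for users of elasticity at most $\alpha$. This holds even if the AP knows the form of their utility (Theorem 1).

ii. We attain $\rho(\alpha)$ up to an additive loss of three users, for every bid vector, including those with ties (Theorem 2). For every finite $\alpha$ this ratio exceeds $1-1/e$. No mixture of deterministic truthful mechanisms exceeds $1-1/e$ asymptotically (Corollary 1).

iii. We remove the need to know $\alpha$ when users report right-continuous utility functions. The resulting mechanism is truthful for all such functions and attains $\rho(\alpha)$ for all $\alpha\ge\alpha_0$ at once, for any fixed $\alpha_0>0$ (Theorem 3).

The endpoint $\rho(\infty)=1-1/e$ is essentially the result of [3]. From that paper we also borrow the idea of scaling one fixed rule by a factor computed from the other users' bids, which is a form of bid independence [8]. Our rounding step is that of Shmoys and Tardos [9].

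Section II sets up the model. Section III defines $\rho$ and gives the impossibility results. Section IV presents the mechanisms, and Section V concludes. All proofs are in the Appendix.

## II. Model

The users are $\mathcal N=\{1,\dots,n\}$, and the capacity is $1$. User $i$ has a private requirement $q_i\in[0,1]$. A *utility function with requirement $q$* is a function $u:[0,1]\to[0,\infty)$ that vanishes on $[0,q)$ and is non-decreasing on $[q,1]$. A user admitted at rate $x$ receives $u(x)$, and a rejected user receives $0$. Users maximize expected utility.

**Definition 1 (Elasticity).** For $0<\alpha<\infty$, a utility function $u$ with requirement $q$ has *elasticity at most $\alpha$* if
$$u(x')\le (x'/x)^\alpha\,u(x)\qquad\text{whenever } q\le x\le x'\le1\text{ and } x>0 .$$
Every utility function has elasticity at most $\infty$.

For positive differentiable $u$ the condition says $xu'(x)/u(x)\le\alpha$. Suppose that $u$ agrees on $[q,1]$ with a non-negative concave function on $[0,1]$, such as $x$ or $\ln(1+cx)$. Then $u$ has elasticity at most $1$. The case $\alpha=\infty$ is the class of utilities studied in [1].

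A *mechanism* maps each bid vector $\mathbf t\in[0,1]^n$ to a probability distribution over outcomes. An outcome consists of a set of admitted users and rates $x_i\ge0$, with $x_i=0$ for rejected users. Unlike [1], we allow the rates to remain random given the admitted set. "Always" means with probability one, for every bid vector.

**Definition 2 (Feasibility).** A mechanism is *$\alpha$-feasible* if it satisfies the following.

i. Capacity constraint (CC): always $\sum_i x_i\le1$.

ii. Individual rationality (IR): always $x_i\ge t_i$ for every admitted user $i$.

iii. Incentive compatibility ($\alpha$-IC): for all $i$, $\mathbf t_{-i}$ and $q_i$, and every utility function with requirement $q_i$ and elasticity at most $\alpha$, the bid $t_i=q_i$ maximizes the expected utility of user $i$.

**Definition 3 (Admittance and optimum).** The *admittance* $|\mathcal A(\mathbf t)|$ is the expected number of users that $\mathcal A$ admits. The *omniscient optimum* is
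$$m(\mathbf t)=\max\Big\{|S|:\ S\subset\mathcal N,\ \sum_{i\in S}t_i\le1\Big\}.$$

## III. Analysis of the Problem

### A. The ratio $\rho(\alpha)$

For $0<\alpha\le1$, define $\rho=\rho(\alpha)$ by
$$\frac1{1-\rho}=\min_{0<s<1}\left(\frac1{1-s}+s^{-1/\alpha}\right).\tag{1}$$
For $1<\alpha\le\infty$, put $\beta=1-1/\alpha$ and
$$L(y)=\frac1\beta\ln\frac1{1-\beta y},\qquad W(y)=\frac{(1-\beta)y}{1-\beta y},$$
and define $\rho=\rho(\alpha)$ by
$$1-\rho=\max_{0\le y<1}\,(1-y)L(y).\tag{2}$$

| $\alpha$ | $\to0$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | $1$ | $0.860$ | $0.808$ | $0.750$ | $0.710$ | $0.680$ | $0.632$ |

*Table I. The optimal ratio, to three decimals.*

**Lemma 1.**

i. For $\alpha>1$, the maximum in (2) is attained at a unique point $b\in[1/2,1)$. It satisfies $L(b)+W(b)=1$ and $\rho-b=(1-b)W(b)\ge0$.

ii. The function $\rho$ is non-increasing, with $\rho(0+)=1$, $\rho(1)=3/4$ and $\rho(\infty)=1-1/e$. Moreover, $\rho(\alpha)>1-1/e$ for every finite $\alpha$.

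The proof is a short calculation, given in Appendix A.

### B. Impossibility of a better ratio

The hard users for a given $\alpha$ have the following utility for $x\ge q$:
$$u_q(x)=\begin{cases}x^\alpha&\text{if }\alpha\le1,\\ x-\beta q&\text{if }\alpha>1.\end{cases}\tag{3}$$
Both have elasticity at most $\alpha$. In the second case this is because $x/(x-\beta q)\le1/(1-\beta)=\alpha$. The second family is a procurement analogue of the hybrids between value and utility maximizers studied in auto-bidding [10].

**Theorem 1 (Impossibility).** Let $\alpha\in(0,\infty]$. Let $\mathcal A$ be a mechanism for $n$ users that satisfies CC and IR, and under which truthful bidding is optimal for the utility functions (3). Then there is a bid vector $\mathbf t$ with $m(\mathbf t)=n$ and
$$|\mathcal A(\mathbf t)|\le\begin{cases}\rho(\alpha)n+1&\text{if }\alpha\le1,\\ \rho(\alpha)n+\sqrt{n\ln n}+2&\text{if }\alpha>1.\end{cases}$$

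The proof is in Appendix B. For $\alpha\le1$, the users who need nothing must be given enough rate not to imitate the others, and two bid values suffice. For $\alpha>1$, we use a Myerson-type envelope argument [11] with a prior under which all but one of the terms cancel.

The theorem applies to every $\alpha$-feasible mechanism. It also applies to mechanisms that ask for whole utility functions, since the reports can be restricted to the family (3).

**Corollary 1.** Let $\alpha>0$, and let $\mathcal A$ be a bid-independent mixture of deterministic $\alpha$-feasible mechanisms for $n$ users. Then some $\mathbf t$ has $m(\mathbf t)=n$ and
$$|\mathcal A(\mathbf t)|\le(1-1/e)n+\sqrt{n\ln n}+2 .$$

Appendix C has the proof. To profit from bounded elasticity, a mechanism must therefore use the users' preferences over lotteries.

## IV. Our Proposed Mechanism

### A. Tapered lotteries

Each user receives an offer. A user who needs more than the offer may gamble for his requirement, at odds that are just fair for the utility $x^\alpha$.

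Define a random *normalized offer* $Z$ as follows.

- If $\alpha\le1$, then $Z=1-\rho$ is constant.
- If $\alpha>1$, then $Z$ has distribution function $G=L+W$ on $[0,b]$.

By Lemma 1, $Z$ is well defined and $0<Z\le\rho$ almost surely. Define also the *taper*
$$\tau(y)=\min\left\{1,\frac{(1-y)^+}{1-\rho}\right\},$$
which equals $1$ for $y\le\rho$ and $0$ for $y\ge1$.

**Definition 4 (Tapered lottery).** For a scale $r>0$ and a bid $t\ge0$, the lottery $\Lambda_{\alpha,r}(t)$ first draws $Z$.

- If $t\le rZ$, the user is admitted at rate $rZ$.
- Otherwise he is admitted at rate $t$ with probability $\tau(t/r)\,(rZ/t)^\alpha$, and rejected with the remaining probability.

Here $\lambda^\infty=0$ for $\lambda<1$, and $1^\infty=1$.

The taper makes the expected load continuous in $r$, however many bids are equal. Ties thus need no special treatment such as the dropping trick of [1].

Let $p(y)$ and $c(y)$ be the admission probability and the expected rate of $\Lambda_{\alpha,1}(y)$. We write $c_\alpha$ when the parameter matters. For $\Lambda_{\alpha,r}(t)$, the corresponding quantities are $p(t/r)$ and $r\,c(t/r)$.

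**Lemma 2.**

i. Under $\Lambda_{\alpha,r}(t)$, the rate of an admitted user lies in $[t,r]$.

ii. The function $p$ is non-increasing. For fixed $t$, the function $r\mapsto r\,c(t/r)$ is continuous, non-decreasing and at most $r$.

iii. Let $r\le1$. A user with requirement $q$ weakly prefers $\Lambda_{\alpha,r}(q)$ to $\Lambda_{\alpha,r}(t)$ for every $t<q$. If his elasticity is at most $\alpha$, the same holds for every $t\in(q,1]$.

iv. $p(y)-c(y)\ge(\rho-y)^+$ for all $y\ge0$.

v. $c(y)\ge\min\{1-\rho,\,1/7\}$ for $0\le y\le1/2$.

The proof is in Appendix D. Part iv is the central inequality. It says that a user's chance of admission covers both the capacity he consumes and his share of the guarantee.

The next lemma turns guarantees in expectation into guarantees that always hold.

**Lemma 3 (Rounding, after [9]).** Suppose that each user is assigned a lottery with rates in $[0,R]$. Let $P$ be the sum of the admission probabilities, and let $C$ be the sum of the expected rates. The lotteries can be drawn jointly so that, with probability one, at least $\lfloor P\rfloor$ users are admitted and the total rate is at most $C+R$.

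We include a proof in Appendix E.

### B. The mechanism $\mathcal E_\alpha$

For a constant $\kappa\ge2$, the *$(\alpha,\kappa)$-scale* of user $i$ is the solution $r>0$ of
$$\kappa r+\sum_{j\ne i}r\,c_\alpha(t_j/r)=1.\tag{4}$$
By Lemma 2(ii), the left side is continuous, strictly increasing, and tends to $0$ as $r\to0$. The solution therefore exists, is unique, and is at most $1/\kappa$. It does not depend on $t_i$.

Given the bids, $\mathcal E_\alpha$ proceeds as follows.

- **Step i.** Compute the $(\alpha,2)$-scale $r_i$ of every user.
- **Step ii.** Assign the lottery $\Lambda_{\alpha,r_i}(t_i)$ to user $i$.
- **Step iii.** Draw the lotteries jointly by Lemma 3.

Relabeling the users at random before Step iii makes the mechanism anonymous.

**Example 1.** Let $\alpha=1$, so that $Z=1/4$ and $c(y)=\tau(y)/4$. Suppose that $493$ users bid $0$ and $500$ users bid $0.002$. All $993$ users fit, but a single common rate can serve at most $500$.

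Equation (4) gives $r_i=0.004$, so every offer is $0.001$. The low bidders take the offer, and each high bidder is admitted at rate $0.002$ with probability $1/2$. The mechanism admits $743$ users. A low bidder gains nothing by imitating a high bidder, because $u(0.002)/2\le u(0.001)$.

### C. Performance analysis

**Lemma 4.** Let $r_1,\dots,r_n$ be the $(\alpha,\kappa)$-scales, and let $R=\max_i r_i$. Then
$$\sum_j r_j\,c(t_j/r_j)\le1-(\kappa-1)R\qquad\text{and}\qquad\sum_j p(t_j/r_j)\ge\rho\,m(\mathbf t)-\kappa .$$

**Theorem 2 (Known elasticity bound).** For every $\alpha\in(0,\infty]$ and every $n$, the mechanism $\mathcal E_\alpha$ is $\alpha$-feasible. For every bid vector,
$$|\mathcal E_\alpha(\mathbf t)|\ge\rho(\alpha)\,m(\mathbf t)-2,$$
and the number of admitted users is always greater than $\rho(\alpha)\,m(\mathbf t)-3$.

The proofs are in Appendices F and G.

Theorems 1 and 2 show that $\rho(\alpha)$ is the optimal asymptotic ratio. For $\alpha\le1$ they say more. The best admittance that can be guaranteed on instances in which all $n$ users fit lies between $\rho(\alpha)n-2$ and $\rho(\alpha)n+1$.

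### D. Unknown elasticity

The AP can learn the bound that it applies to one user from the reports of the others. In this subsection, user $i$ reports a requirement $t_i$ together with a right-continuous utility function $v_i$ having that requirement. Fix $\alpha_0\in(0,1]$ and put
$$K=\max\left\{7,\frac1{1-\rho(\alpha_0)}\right\}.$$
The mechanism $\mathcal E^*$ is the following.

- **Step i.** Let $a_i$ be the least $a\in[\alpha_0,\infty]$ such that $v_i$ has elasticity at most $a$. Put $\alpha_i=\max_{j\ne i}a_j$, with $\alpha_i=\alpha_0$ if $n=1$. Let $r_i$ be the $(\alpha_i,K+2)$-scale of user $i$.
- **Step ii.** If $a_i\le\alpha_i$, assign $\Lambda_{\alpha_i,r_i}(t_i)$ to user $i$. Otherwise call him *exceptional*, and assign him a lottery $\Lambda_{\alpha_i,r_i}(t')$, with $t'\in[t_i,1]$, that is best for $v_i$.
- **Step iii.** Draw the lotteries of the non-exceptional users by Lemma 3. Draw the lottery of an exceptional user independently.

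**Theorem 3 (Unknown elasticity bound).** The mechanism $\mathcal E^*$ satisfies CC and IR. Truthful reporting is a weakly dominant strategy for every user with a right-continuous utility function, whatever its elasticity. If $\alpha\ge\alpha_0$ and all reported utilities have elasticity at most $\alpha$, then $\mathcal E^*$ always admits more than
$$\rho(\alpha)\,m(\mathbf t)-K-4$$
users.

The proof is in Appendix H. At most one user is exceptional, and the other users' scales leave room for him.

For example, take $\alpha_0=1$. The mechanism always admits more than $(1-1/e)m(\mathbf t)-11$ users. It admits more than $\frac34m(\mathbf t)-11$ whenever all reported elasticities are at most $1$. By Theorem 1, knowing $\alpha\ge\alpha_0$ in advance would not improve the asymptotic ratio.

## V. Conclusion

We determined the fraction of the optimum that truthful admission control can guarantee asymptotically, for every bound on the elasticity of utility. The barrier $1-1/e$ arises only when elasticity is unbounded. Every finite bound permits a better ratio, and the AP can obtain it from reported utility functions without knowing the bound.

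Two questions remain. For $\alpha>1$, our bounds differ by $O(\sqrt{n\ln n})$, and we do not know whether the true second-order term is bounded. We also do not know whether the additive loss in Theorem 3 can be made independent of $\alpha_0$.

## Appendix

### A. Proof of Lemma 1

*Part i.* Since $L'(y)=1/(1-\beta y)$, we have
$$(1-y)L'(y)+W(y)=1.\tag{5}$$
Hence the derivative of $(1-y)L(y)$ is $1-G(y)$, where $G=L+W$.

The function $G$ is continuous and strictly increasing, with $G(0)=0$. It exceeds $1$ near $y=1$, because $W(1)=1$ if $\beta<1$ and $L$ is unbounded if $\beta=1$. So the maximizer $b$ is the unique solution of $G(b)=1$.

As $L'$ is increasing, (5) gives $L(\frac12)\le\frac12L'(\frac12)=1-W(\frac12)$. Thus $b\ge\frac12$. Finally,
$$\rho-b=(1-b)-(1-b)L(b)=(1-b)W(b).$$

*Part ii.* The minimum in (1) is non-increasing in $\alpha$ and equals $4$ at $\alpha=1$. It tends to infinity as $\alpha\to0$. Indeed, if $s\ge1-\sqrt\alpha$, the first term is at least $1/\sqrt\alpha$. Otherwise the second term is at least $e^{1/\sqrt\alpha}$.

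For $y>0$, the quantity $L(y)=\int_0^y(1-\beta\xi)^{-1}d\xi$ is at least $y$ and is strictly increasing in $\beta$. So the maximum in (2) is at least $1/4$ and is strictly increasing in $\beta$. At $\beta=1$ it equals $1/e$. ∎

### B. Proof of Theorem 1

*Case $\alpha\le1$.* Let $s$ attain the minimum in (1). For $0\le k<n$ and $j\in\{k,k+1\}$, a *$(k,j)$-profile* is a bid vector in which $j$ *high* users bid $1/(k+1)$ and the remaining *low* users bid $0$. All these profiles have $m(\mathbf t)=n$. Let $\ell$ be the largest expected number of rejected users over this finite family. It suffices to show that $\ell\ge(1-\rho)n-1$.

Put $k=\lfloor\ell/(1-s)\rfloor$. If $k\ge n$, then $\ell\ge(1-s)n\ge(1-\rho)n$ by (1). So assume $k<n$.

Choose a $(k,k)$-profile and a low user in it uniformly at random, and let $X$ be his rate. If he bids $1/(k+1)$ instead, he becomes a uniformly random high user in a uniformly random $(k,k+1)$-profile. He is then admitted with probability at least $1-\ell/(k+1)\ge s$, and his rate is at least $1/(k+1)$ by IR.

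Truthfulness for the utility $x^\alpha$ therefore gives $\mathbb E[X^\alpha]\ge s\,(k+1)^{-\alpha}$. Since $\alpha\le1$, Jensen's inequality gives
$$\mathbb E[X]\ge\frac{s^{1/\alpha}}{k+1}.$$

In every $(k,k)$-profile, at least $k-\ell$ high users are admitted in expectation. Averaging CC over these profiles, we get
$$\frac{k-\ell}{k+1}+\frac{(n-k)\,s^{1/\alpha}}{k+1}\le1 .$$
Hence
$$n\le k+(\ell+1)s^{-1/\alpha}\le(\ell+1)\left(\frac1{1-s}+s^{-1/\alpha}\right)=\frac{\ell+1}{1-\rho},$$
as required.

*Case $\alpha>1$.* The claim is trivial for $n=1$, so let $n\ge2$. Put $y_k=kb/n$ for $0\le k\le n$, and
$$F_k=\frac{1-b}{1-\beta y_k}\quad(k<n),\qquad F_n=1 .$$
These numbers are non-decreasing and lie in $(0,1]$. Let $Y_1,\dots,Y_n$ be independent variables on this grid with $\Pr(Y_i\le y_k)=F_k$, and write $f_k=\Pr(Y_i=y_k)$.

The function $(1-b)L'$ is increasing on $[0,b]$, takes values in $[0,1]$, and has integral $(1-b)L(b)=1-\rho$. Comparing this integral with its left Riemann sum gives
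$$\mu:=\mathbb E[Y_i]=\frac bn\sum_{k<n}(1-F_k)\le b-(1-\rho)+\frac1n.\tag{6}$$
Put $B=n\mu+\sqrt{n\ln n}>1$, and let the requirements be $t_i=Y_i/B$.

Fix $i$ and $\mathbf t_{-i}$. When user $i$ bids $y_k/B$, let $P_k$ be his admission probability and let $C_k/B$ be his expected rate. By IR, his truthful utility under (3) is $U_k/B$, where $U_k=C_k-\beta y_kP_k$.

IR also gives $U_n\ge(1-\beta)bP_n$. Since overbidding by one grid step is unprofitable,
$$U_k\ge C_{k+1}-\beta y_kP_{k+1}=U_{k+1}+\beta(y_{k+1}-y_k)P_{k+1}.$$
Iterating this inequality and averaging over $k$, we obtain
$$\sum_kf_kU_k\ge(1-\beta)bP_n+\beta\sum_{l=1}^nF_{l-1}(y_l-y_{l-1})P_l .$$
Therefore
$$\begin{aligned}\sum_kf_k(P_k-C_k)&=\sum_kf_k(1-\beta y_k)P_k-\sum_kf_kU_k\\&\le F_0P_0+\sum_{l=1}^n\big[F_l(1-\beta y_l)-F_{l-1}(1-\beta y_{l-1})\big]P_l-(1-\beta)bP_n .\end{aligned}$$
The bracket is $0$ for $l<n$ and $(1-\beta)b$ for $l=n$. So the right side equals $(1-b)P_0\le1-b$.

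Now average over $\mathbf t_{-i}$ and sum over $i$. By CC and (6),
$$\mathbb E\,|\mathcal A(\mathbf t)|\le n(1-b)+B\le\rho n+\sqrt{n\ln n}+1 .$$

By Hoeffding's inequality, $\sum_it_i>1$ has probability at most $e^{-2\ln n}=n^{-2}$. Let $g\le n$ be the least admittance among the finitely many possible bid vectors with $\sum_it_i\le1$. Then $g(1-n^{-2})\le\mathbb E\,|\mathcal A(\mathbf t)|$, and so $g\le\rho n+\sqrt{n\ln n}+2$. ∎

### C. Proof of Corollary 1

Put $\gamma=\min\{\alpha,1\}$. Each deterministic component is truthful for the utility $w=x^\gamma\,\mathbf 1[x\ge q]$. The utility $(x-q)^+=(w^{1/\gamma}-q)^+$ is a non-decreasing function of $w$, so each component is truthful for it too. The same then holds for the mixture. Apply Theorem 1 with $\alpha=\infty$. ∎

### D. Proof of Lemma 2

*Part i.* This follows from $Z\le\rho<1$ and from $\tau(y)=0$ for $y\ge1$.

*Part ii.* Since $\tau=1$ on $[0,\rho]$, we can write
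$$p(y)=\tau(y)\,\mathbb E\big[\min\{1,Z/y\}^\alpha\big],\qquad r\,c(t/r)=\tau(t/r)\,\mathbb E\big[\max\{t,rZ\}\min\{1,rZ/t\}^\alpha\big],$$
where the minimum is read as $1$ for a zero bid. Each factor has the required monotonicity. Continuity follows by bounded convergence; for $\alpha=\infty$ we use that $Z$ has no atoms. The bound by $r$ follows from part i.

*Part iii.* Condition on the offer $z=rZ>0$. The bid $t$ yields expected utility
$$\tau(\bar t/r)\,(z/\bar t)^\alpha\,u(\bar t),\qquad\text{where }\bar t=\max\{t,z\}.\tag{7}$$
Let $t<q$. If $q\le z$, both bids give $\bar t=z$. If $q>z$, then $\bar t<q$ and (7) is zero. So underbidding never helps.

For $t\ge q$, the function $\tau(\bar t/r)$ is non-increasing in $t$. So is $(z/\bar t)^\alpha u(\bar t)$, by Definition 1 when $\alpha<\infty$. When $\alpha=\infty$, it equals $u(z)$ for $t\le z$ and $0$ for $t>z$. So overbidding does not help either.

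*Part iv.* Put $H=p-c$. Rates are at most $1$, so $H\ge0$. It remains to treat $y\le\rho$, where $\tau(y)=1$.

Suppose that $\alpha\le1$, and write $z=1-\rho$. For $y\le z$ we have $H(y)=\rho$. For $z<y\le\rho$, put $s=(z/y)^\alpha$. By (1),
$$\frac1z\le\frac1{1-s}+\frac yz ,$$
that is, $(1-y)(1-s)\le z$. Hence $H(y)=(1-y)s\ge1-y-z=\rho-y$.

Suppose that $\alpha>1$. We first claim that
$$\int_0^y(z/y)^\alpha\,dG(z)=W(y)\qquad\text{for }0<y\le b.\tag{8}$$
For $\alpha=\infty$, both sides vanish. For finite $\alpha$ we have $\alpha W(y)/y=L'(y)$, and so $(y^\alpha W)'=y^\alpha G'$. Integrating from $0$ proves (8).

Consequently, on $[0,b]$,
$$H(y)=\int_y^b(1-z)\,dG(z)+(1-y)W(y).$$
By (5), $H'=-(1-y)L'-W=-1$. By Lemma 1, $H(b)=(1-b)W(b)=\rho-b$. So $H(y)=\rho-y$ on $[0,b]$.

If $\alpha=\infty$, then $b=\rho$ and we are done. Otherwise, for $b\le y\le\rho$, (8) gives
$$H(y)=W(b)\,b^\alpha\,(1-y)\,y^{-\alpha}.$$
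This function is convex, being a product of non-negative, non-increasing convex functions. Its derivative at $b$ is $-W(b)-(1-b)L'(b)=-1$. It therefore lies above its tangent line $\rho-y$.

*Part v.* Let $y\le1/2$, so that $\tau(y)=1$. If $\alpha\le1$ and $z=1-\rho$, then $c(y)=\max\{z,z^\alpha y^{1-\alpha}\}\ge z$.

If $\alpha>1$, then $y\le b$, and (8) gives $p(y)=1-G(y)+W(y)=1-L(y)$. Thus $c(y)=p(y)-H(y)=1-\rho+y-L(y)$, which is non-increasing on $[0,b]$. By part i,
$$c(y)\ge c(\tfrac12)\ge\tfrac12\,p(\tfrac12)\ge\tfrac12(1-\ln2)>\tfrac17 .$$
∎

### E. Proof of Lemma 3

We may assume that $P>0$. Define a measure $\nu$ on $\mathcal N\times[0,R]$ by letting $\nu(\{i\}\times D)$ be the probability that the lottery of user $i$ admits him at a rate in $D$. Its total mass is $P$.

Go through the rates in decreasing order, splitting atoms where necessary, and cut $\nu$ into parts $\nu_1,\dots,\nu_k$ with $k=\lceil P\rceil$. Each part has mass $1$, except possibly the last. For $l<k$, let $\bar x_l$ be the mean rate under $\nu_l$. Then $\nu_{l+1}$-almost every rate is at most $\bar x_l$, and $\sum_{l<k}\bar x_l\le C$.

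The numbers $w_{il}=\nu_l(\{i\}\times[0,R])$ form a fractional matching between users and parts. The bipartite matching polytope is integral, so there is a random matching that contains each edge $(i,l)$ with probability $w_{il}$.

Admit the matched users. If user $i$ is matched to part $l$, draw his rate from $\nu_l(\{i\}\times\cdot)/w_{il}$. Every user then faces exactly his assigned lottery.

Each of the $\lfloor P\rfloor$ parts of mass $1$ is matched with probability one. The first part contributes a rate of at most $R$, and part $l+1$ contributes at most $\bar x_l$. So the total rate is at most $R+C$. ∎

### F. Proof of Lemma 4

Let $r_i=R$. By Lemma 2(ii) and (4),
$$\sum_jr_j\,c(t_j/r_j)\le R+\sum_{j\ne i}R\,c(t_j/R)=1-(\kappa-1)R .$$

For the second bound, let $r_0$ solve (4) with the sum taken over all users. Then $r_0\le r_j$ for every $j$. Let $S$ be a set of $m(\mathbf t)$ users with $\sum_{j\in S}t_j\le1$. By Lemma 2(ii) and (iv),
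$$\begin{aligned}\sum_jp(t_j/r_j)\ge\sum_jp(t_j/r_0)&\ge\sum_jc(t_j/r_0)+\sum_{j\in S}\Big(\rho-\frac{t_j}{r_0}\Big)\\&\ge\Big(\frac1{r_0}-\kappa\Big)+\rho\,m(\mathbf t)-\frac1{r_0}=\rho\,m(\mathbf t)-\kappa .\end{aligned}$$
∎

### G. Proof of Theorem 2

User $i$ faces the lottery $\Lambda_{\alpha,r_i}(t_i)$, and $r_i$ does not depend on his bid. Hence Lemma 2(i) gives IR, and Lemma 2(iii) gives $\alpha$-IC.

All rates are at most $R=\max_ir_i$. By Lemma 4 with $\kappa=2$, the expected total rate is at most $1-R$, and the admittance is at least $\rho\,m(\mathbf t)-2$. Lemma 3 now gives CC and the guarantee that always holds. ∎

### H. Proof of Theorem 3

*The mechanism is well defined.* The least value in Step i exists, because the condition in Definition 1 is closed in $\alpha$.

An exceptional user has $\alpha_i<\infty$. His reported utility is non-decreasing and right-continuous, and hence upper semicontinuous. So (7) is bounded and upper semicontinuous in the bid. By the reverse Fatou lemma, so is its expectation over $Z$. A best $t'\in[t_i,1]$ therefore exists.

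*IR and truthfulness.* IR follows from Lemma 2(i).

The family $\{\Lambda_{\alpha_i,r_i}(t'):t'\in[0,1]\}$ does not depend on the report of user $i$, and every report gives him a member of this family. Suppose that he reports truthfully. If he is not exceptional, he receives a best member by Lemma 2(iii). If he is exceptional, he receives a best member among those with $t'\ge q_i$. By the first assertion of Lemma 2(iii), no member with $t'<q_i$ is better.

*CC.* Put $a=\max_ja_j$ and $\kappa=K+2$. Let $\hat r_1,\dots,\hat r_n$ be the $(a,\kappa)$-scales, and let $R=\max_i\hat r_i$. An exceptional user is the unique maximizer of $a_j$, so there is at most one. Every other user has $\alpha_i=a$ and $r_i=\hat r_i$. By Lemmas 3 and 4, the non-exceptional users always receive a total rate of at most
$$1-(\kappa-1)R+R=1-KR .$$

Suppose that user $h$ is exceptional, and write $\hat r=\hat r_h$. Since $\alpha_h\ge\alpha_0$, Lemmas 1(ii) and 2(v) give $c_{\alpha_h}\ge1/K$ on $[0,1/2]$. As $K\ge2$, for every $j$ we have
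$$\hat r\,c_a(t_j/\hat r)\le\hat r\,\mathbf 1[t_j\le\hat r]\le K\hat r\,c_{\alpha_h}\!\Big(\frac{t_j}{K\hat r}\Big).$$
Thus the left side of (4) for user $h$, with parameter $\alpha_h$, is at least $1$ at $r=K\hat r$. It follows that $r_h\le K\hat r\le KR$. His rate is at most $r_h$, which proves CC.

*Admissions.* Omitting the exceptional user lowers the second sum in Lemma 4 by at most $1$. By Lemma 3, the number of admitted users is always greater than
$$\rho(a)\,m(\mathbf t)-\kappa-2=\rho(a)\,m(\mathbf t)-K-4 .$$
Finally, $a\le\alpha$, and so $\rho(a)\ge\rho(\alpha)$ by Lemma 1(ii). ∎
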